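\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\HH}{\mathbf H}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{The gain of minimax-robust forecasting for sequences with periodically stationary multiple seasonal increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for the minimax error of forecasting one value of a sequence with periodically stationary multiple seasonal increments of positive orders, when only the power of the increments is restricted. The bounds hold for all forecasts, linear or not. They are stated in terms of the gain $G$, the ratio of the worst-case mean square error of the classical forecast for uncorrelated increments to the minimax error. We determine how large $G$ can be over all seasonal lags and horizons. For total order $d$ the supremum equals $(1+d)^2$, and for one seasonal factor it equals $4$. For integer orders it is comparable to $d$. For $r$ factors of fractional orders at most one it is comparable to $r\ln r$. If the ordinary difference is one of the factors, it is asymptotic to $\pi^{-2}\ln^2d$. For $r$ factors of unrestricted orders it is finite and grows exponentially in $r$. The bounds extend to contamination and $L_1$ neighbourhoods of uncorrelated increments.
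\end{abstract}

\section{Introduction}

Time series with trends and several seasonal patterns are commonly described by the equation
\begin{equation}\label{model}
\chi(B)\xi(m)=\eta(m),\qquad \chi(z)=\prod_{i=1}^r(1-z^{\ell_i})^{d_i},
\end{equation}
where $B$ is the backward shift and $\eta$ is stationary. Integer orders $d_i$ give the seasonal models of Box and Jenkins \cite{BJ}. Fractional orders give seasonal long memory (see Porter-Hudak \cite{PH}). Vector-valued $\xi$ accounts for periodic correlation in the sense of Gladyshev \cite{Gl}.

The optimal forecast depends on the spectral density of $\eta$, which is seldom known. Grenander \cite{Gr} treated forecasting under a restriction on the power as a game and expressed its value through an eigenvalue problem. Later work is surveyed by Kassam and Poor \cite{KP} and Moklyachuk \cite{M}. Luz and Moklyachuk \cite{LM} extended the theory to model \eqref{model}, whose left side they call a generalized multiple (GM) increment. In \cite{LM2} they allowed noisy observations. These two papers characterize minimax forecasts by equations and optimization problems. They do not estimate how much a minimax forecast improves on the classical one.

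We measure this improvement by the gain $G$. It is the worst-case error of the forecast that is optimal for uncorrelated increments, divided by the minimax error, both taken over a class with restricted power. The numerator is explicit, so an upper bound for $G$ is an explicit lower bound for the worst-case error of every forecast.

Two earlier results bear on $G$. Landau's inequality \cite{La} (see Technau \cite{Te} for a recent account) gives $G\le(1+o(1))\pi^{-2}\ln^2N$ at horizon $N$. For the single factor $(1-B)^d$, the continuous-time analogue of $G$ is $(d!\,\|V^d\|)^{-2}$, where $V$ is the Volterra operator. This tends to $4$ as $d\to\infty$ (see Kershaw \cite{Ke}, and Eveson \cite{Ev} for the history). We know of no earlier bound for several seasonal factors that is uniform in the lags and the horizon.

In this article we obtain such bounds, together with examples showing how far they can be improved. Let all $d_i$ be positive and put $d=d_1+\dots+d_r$. The supremum of $G$ over all lags and horizons is as follows.
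\begin{center}
\begin{tabular}{ll}
\hline
Increment operators & Supremum of $G$\\
\hline
total order $d$ & $(1+d)^2$\\
one factor, any order & $4$\\
total order $\le d$, with $\ell_1=1$, $d_1\ge1$ & $(1+o(1))\pi^{-2}\ln^2d$\\
integer orders, total order $d$ & $\asymp d$\\
at most $r$ factors, orders in $(0,1]$ & $\asymp r\ln(1+r)$\\
at most $r$ factors, any orders & between $2^{\lfloor r/5\rfloor}/4$ and $C\,10^r$\\
\hline
\end{tabular}
\end{center}
Throughout, $C$ denotes positive absolute constants, and $\asymp$ means equality up to such constants. For example, if $d<1/2$, no method reduces the worst-case error by a factor of $9/4$, whatever the number of seasons. For $(1-B)(1-B^s)$ the factor is at most $9$. With $r$ factors of order one the largest gain is comparable to $r$, and allowing smaller fractional orders raises it by a factor comparable to $\ln r$.

In Section 2 we recall the formula for the minimax error and express $G$ through the slack of a random solution of a linear inequality in integers. Section 3 contains the bounds that follow from explicit test vectors. Section 4 deals with many seasonal factors, where combinatorial arguments are needed. Models with large gain are constructed in Section 5, and Section 6 treats two further classes of spectral densities. The longer proofs are in the Appendix.

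\section{Forecasting of sequences with periodically stationary GM increments}

\subsection{Definitions and the classical forecast}

Following \cite{LM}, we associate with a sequence $\zeta$ and a period $T$ the vector sequence $\vec\xi$ with components $\xi_p(m)=\zeta(mT+p-1)$, $p=1,\dots,T$. We assume that $\vec\eta=\chi(B)\vec\xi$ is stationary with zero mean and spectral density matrix $g$, so that
\[
\E\,\vec\eta(m)\vec\eta(m)^*=\langle g\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda .
\]
The lags $\ell_i$ are positive integers, not necessarily distinct, and the orders $d_i$ are positive real numbers. In the notation of \cite{LM}, $\ell_i=\mu_is_i$ and $g=|\chi^{(d)}_{\overline\mu}|^2|\beta^{(d)}|^{-2}f$.

For fractional orders we read \eqref{model} as $\chi^+(B)\vec\xi=\theta(B)\vec\eta$, where $\chi^+(z)=\prod(1-z^{\ell_i})^{\lceil d_i\rceil}$ and $\theta=\chi^+/\chi$. The Taylor coefficients of $\theta$ are absolutely summable. Moreover, $\theta(z)/\theta(\rho z)\to1$ boundedly almost everywhere on the unit circle as $\rho\uparrow1$. Hence the values $\vec\eta(k)$, $k<0$, are mean square limits of linear combinations of the observations $\vec\xi(k)$, $k<0$.

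We forecast one value $\xi_p(N)=\zeta(NT+p-1)$, $N\ge0$. Write $1/\chi(z)=\sum c_kz^k$, with $c_k=0$ for $k<0$. All $c_k$ are nonnegative. Solving the difference equation gives
\begin{equation}\label{repr}
\xi_p(N)=\sum_{k=0}^Nc_{N-k}\eta_p(k)+\widehat\xi^{\,\rm cl},
\end{equation}
where $\widehat\xi^{\,\rm cl}$ is a linear function of the observations. We call it the \emph{classical forecast}. It is the optimal linear forecast when $g$ is constant. Put
\[
S=\sum_{k=0}^Nc_k,\qquad \HH=(c_{N-j-k})_{j,k=0}^N .
\]

\subsection{Minimax error in classes $\D_0$}

\begin{defn}
For a class $\D$ of densities and a measurable function $\widehat\xi$ of the observations, let $\Delta(\widehat\xi;\D)$ be the supremum of $\E|\xi_p(N)-\widehat\xi|^2$ over all sequences with $g\in\D$. The \emph{minimax error} is $\Delta(\D)=\inf_{\widehat\xi}\Delta(\widehat\xi;\D)$. The \emph{gain} in $\D$ is $\Delta(\widehat\xi^{\,\rm cl};\D)/\Delta(\D)$.
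\end{defn}

Let $\D_0=\{g:\langle g\rangle\in\mathcal K\}$, where $\mathcal K$ is a compact set of nonnegative definite matrices and $\sigma^2:=\max_{P\in\mathcal K}P_{pp}>0$. The four classes $\D_0^1,\dots,\D_0^4$ of \cite{LM} have this form. The next lemma is essentially Grenander's solution of the prediction game \cite{Gr,M}.

\begin{lem}\label{game}
We have $\Delta(\widehat\xi^{\,\rm cl};\D_0)=\sigma^2S^2$ and $\Delta(\D_0)=\sigma^2\|\HH\|^2$. The minimax error is attained by a linear forecast.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

Thus the gain in $\D_0$ does not depend on $T$, $p$ or $\mathcal K$. It equals
\[
G=G(\chi,N)=S^2/\|\HH\|^2\ge1 .
\]

\subsection{Probabilistic representation of the gain}

Let $w_a(y)=\Gamma(y+a)/(\Gamma(a)\Gamma(y+1))$, so that $(1-z)^{-a}=\sum_yw_a(y)z^y$. Then $w_a(0)=1$ and $w_a(1)=a$. The function $w_a$ is nonincreasing if $a\le1$, and log-concave on $[0,\infty)$ if $a\ge1$. For $Y\in\mathbb N^r$, where $\mathbb N=\{0,1,\dots\}$, define the \emph{slack} and the \emph{weight}
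\[
t(Y)=N+1-\sum_i\ell_iY_i,\qquad w(Y)=\prod_iw_{d_i}(Y_i).
\]
We call $Y$ \emph{feasible} if $t(Y)\ge1$, and give a feasible $Y$ the probability $\PP(Y)=w(Y)/S$. The law of the slack is $\nu(t)=c_{N+1-t}/S$. The unit vectors of $\mathbb N^r$ are denoted by $e_i$.

For a measure $\nu'$ of finite mass $|\nu'|$ on the positive integers, put $H(\nu')=(\nu'(j+k+1))_{j,k\ge0}$. Its norm is monotone in $\nu'$ and at most $|\nu'|$, and it is continuous in total variation. In this notation
\[
h:=\|H(\nu)\|=G^{-1/2}.
\]

We need three lemmas. The first adapts a standard device for bounding sums of multiplicative functions \cite{HT}.

\begin{lem}\label{mean}
$\E t\ge(N+1)/(1+d)$.
\end{lem}
\begin{proof}
Fix all coordinates except $Y_i$, and let $0,\dots,n$ be the feasible values of $Y_i$. The identity $yw_a(y)=a\sum_{x<y}w_a(x)$ gives
\[
\sum_{y\le n}yw_a(y)=a\sum_{y\le n}(n-y)w_a(y).
\]
Since $\ell_i(n-Y_i)\le t$, we get $\ell_i\E Y_i\le d_i\E t$. Summation over $i$ gives $N+1-\E t\le d\,\E t$.
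\end{proof}

The second is a form of the necessary part of Fefferman's condition for Hankel matrices with nonnegative entries \cite{SS}.

\begin{lem}\label{win}
Let $u>0$ and $\sum_l\nu_l\le\nu$, where each measure $\nu_l$ is supported in a half-open interval of length $u$ with left endpoint at least $u$. Then $\sum_l|\nu_l|^2\le2h^2$. In particular,
\begin{equation}\label{scale}
\PP(u\le t\le Ku)\le Ch\ln K\qquad(u>0,\ K\ge2).
\end{equation}
\end{lem}
\begin{proof}
Put $m=\lceil u\rceil$. Each $\nu_l$ is supported in $[A_l,A_l+m-1]$ for an integer $A_l\ge m$. Let $x$ be the indicator of $\{0,\dots,2m-2\}$. Then $(H(\nu_l)x)_j=|\nu_l|$ for $A_l-m\le j<A_l$. All entries are nonnegative, so
\[
(2m-1)h^2\ge\sum_l\|H(\nu_l)x\|^2\ge m\sum_l|\nu_l|^2 .
\]
To obtain \eqref{scale}, cover $[u,Ku]$ by the intervals $[2^bu,2^{b+1}u)$.
\end{proof}

The third is Paley's inequality \cite{Pa}.

\begin{lem}\label{paley}
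If $\nu'$ is supported on powers of $2$, then $\|H(\nu')\|^2\le4\sum_t\nu'(t)^2$.
\end{lem}
\begin{proof}
The norm is at most twice that of the triangular part $k\le j$. Each row of this part has at most one nonzero entry, so its columns are orthogonal.
\end{proof}

\section{Bounds for the gain by test vectors}

\subsection{Increments of a given total order}

Let $x$ be the indicator of $\{0,\dots,N\}$. Then $\langle H(\nu)x,x\rangle=\E t$, and Lemma \ref{mean} gives $h\ge1/(1+d)$. We have proved the following statement.

\begin{thm}\label{total}
For all lags, positive orders and horizons, $G\le(1+d)^2$. Equivalently, every forecast $\widehat\xi$ satisfies
\[
\Delta(\widehat\xi;\D_0)\ge\frac{\sigma^2}{(1+d)^2}\Big(\sum_{k=0}^Nc_k\Big)^2 .
\]
\end{thm}

\subsection{One seasonal factor}

Let $r=1$. The matrix $\HH$ for lag $1$ and horizon $\lfloor N/\ell_1\rfloor$ is a submatrix of the given one, and $S$ is the same for both. So we may assume that $\ell_1=1$. We may also assume that $N\ge1$, since $G=1$ for $N=0$. Then
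\begin{equation}\label{tail}
\PP(t>n)=\prod_{i=0}^{n-1}\frac{N-i}{N-i+d},\qquad 0\le n\le N+1 .
\end{equation}
The numbers $\rho_n=\PP(t>n)^{1/n}$ are therefore nonincreasing, and they vanish for $n>N$. Put
\[
\rho=\max_{n\ge1}\min\{\rho_n,\,n/(n+1)\}\in(0,1).
\]
If $n/(n+1)>\rho$, then $\rho_n\le\rho$. If $n/(n+1)<\rho$, the maximum is attained at an index larger than $n$, so $\rho_n\ge\rho$.

For $\phi(t)=t\rho^{t-1}$, the difference $\phi(n+1)-\phi(n)$ has the sign of $\rho-n/(n+1)$. Hence
\begin{align*}
\E\phi(t)&=\sum_{n\ge0}(\phi(n+1)-\phi(n))\PP(t>n)\\
&\ge\sum_{n\ge0}(\phi(n+1)-\phi(n))\rho^n=\frac{1-\rho}{(1-\rho^2)^2}.
\end{align*}
The vector $x_j=\rho^j$ now gives $h\ge(1-\rho^2)\E\phi(t)\ge1/(1+\rho)$. This yields the next theorem.

\begin{thm}\label{one}
If $r=1$, then $G<4$ for every lag, positive order and horizon.
\end{thm}

\subsection{Increments containing the ordinary difference}

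Let $\ell_1=1$, $d_1\ge1$ and $d\to\infty$. Landau's inequality \cite{La} states that a bounded analytic function $\psi(z)=\sum\psi_kz^k$ in the disc satisfies
\[
|\psi_0+\dots+\psi_N|\le\|\psi\|_\infty\sum_{k=0}^Nw_{1/2}(k)^2=\|\psi\|_\infty\big(\pi^{-1}\ln(N+1)+O(1)\big).
\]
Apply it to the function $\psi$ from the proof of Lemma \ref{game}. If $N+1\le d\ln^2d$, it gives $h\ge(\pi-o(1))/\ln d$.

Now let $N+1>d\ln^2d$. The $c_k$ are the partial sums of the coefficients of $(1-z)/\chi(z)$, so they are nondecreasing. Also $S/c_N$ is the mean slack for the operator $\chi(z)/(1-z)$, whose total order is $d-1$. Lemma \ref{mean} gives $\nu(t)\le c_N/S\le d/(N+1)$ for all $t$.

Put $a=\lceil(N+1)/(d\ln^2d)\rceil$, so that $\PP(t\le a\ln d)\le2/\ln d$. Let $x_j=(j+1)^{-1/2}$ for $a\le j\le N$, and $x_j=0$ otherwise. Then $\|x\|^2\le\ln(d\ln^2d)$. Uniformly in $a\ln d<t\le N+1$,
\[
\sum_{j+k+1=t}x_jx_k=\sum_{j=a}^{t-1-a}\frac1{\sqrt{(j+1)(t-j)}}\ge\pi-o(1),
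\]
by comparison with $\int_0^1(y(1-y))^{-1/2}dy=\pi$. So $h\ge(\pi-o(1))/\ln d$ in this case too.

\begin{thm}\label{trend}
If $\ell_1=1$ and $d_1\ge1$, then $G\le(1+o(1))\pi^{-2}\ln^2d$ as $d\to\infty$, uniformly in the remaining parameters.
\end{thm}

\section{Bounds for the gain with many seasonal factors}

\subsection{Integer and fractional orders}

For integer orders, the square in Theorem \ref{total} can be removed. The proof exchanges single units between the coordinates of $Y$. It shows that if the slack is spread over many scales, then $\nu$ has clusters heavy enough for Lemma \ref{win}.

\begin{thm}\label{main}
The following bounds hold for all lags and horizons.
\begin{itemize}
\item[(a)] If all $d_i\ge1/2$, in particular if all $d_i$ are positive integers, then $G\le Cd$.
\item[(b)] If all $d_i\in(0,1]$, then $G\le C\big(1+r\ln(1+d^2/r)\big)$.
\end{itemize}
\end{thm}
\begin{proof}
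See the Appendix.
\end{proof}

\subsection{Unrestricted orders}

We next bound $G$ by the number of factors alone. We average congruent lattice points, as in the usual proof of Doignon's theorem \cite{Do}. Three points are used instead of two in order to control the weights.

Let $I=\{i:d_i<1\}$ and let $J$ be its complement. Put $X=(Y_i)_{i\in J}$ and $R(X)=N+1-\sum_{i\in J}\ell_iX_i$. For real $R>0$, let $F(R)$ be the total weight of the vectors $(Y_i)_{i\in I}$ with $\sum_{i\in I}\ell_iY_i<R$. The law of $X$ is $w(X)F(R(X))/S$ on the set $\{R(X)\ge1\}$.

The map $(Y_i)_{i\in I}\mapsto(\lfloor Y_i/3\rfloor)_{i\in I}$ is at most $3^{|I|}$-to-one and does not decrease weights. Hence $F(R/3)\ge3^{-|I|}F(R)$. Put
\[
\omega=\sup_{u>0}\PP(u\le R(X)<2u).
\]

Choose a residue class modulo $3$ in $\mathbb Z^J$ of probability at least $3^{-|J|}$. Let $\mathcal C$ be the set of possible values of $X$ in this class, and let $X'$ maximize $w$ on $\mathcal C$. Split $\mathcal C$ into the sets
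\[
\mathcal C_b=\{X\in\mathcal C:8^{-b-1}<w(X)/w(X')\le8^{-b}\},\qquad b\ge0 .
\]
Fix a nonempty $\mathcal C_b$, and let $X''$ maximize $R$ on it. The map $X\mapsto X^*=(X'+X''+X)/3$ takes $\mathcal C_b$ injectively into $\mathbb N^J$. With $u=(R(X')+R(X''))/3$ we have
\[
u\le R(X^*)<2u,\qquad R(X^*)\ge R(X)/3 .
\]
Log-concavity gives $w(X^*)\ge(w(X')w(X'')w(X))^{1/3}\ge2^{b-1}w(X)$. It follows that $\omega\ge2^{b-1}3^{-|I|}\PP(X\in\mathcal C_b)$. Summing these probabilities over $b$, we get $\omega\ge3^{-r}/4$.

Conditionally on $X$, the slack is at most $R(X)$, and its mean is at least $R(X)/(r+1)$ by Lemma \ref{mean}. So $t\ge R(X)/(2r+2)$ with conditional probability at least $1/(2r+2)$. By \eqref{scale}, $\omega\le Chr\ln(4r+4)$. The two estimates for $\omega$ give $G\le C\,9^rr^2\ln^2(4r+4)$, and hence the following theorem.

\begin{thm}\label{expo}
For all lags, positive orders and horizons, $G\le C\,10^r$.
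\end{thm}

\section{Examples of models with large gain}

\begin{exa}\label{ex1}
Let $N+1=2^{r+1}$, $\ell_i=N+1-2^i$ and $d_i=d/r$ for $i=1,\dots,r$. The feasible vectors are $0$ and the $e_i$, and $t(e_i)=2^i$. Hence $S=1+d$, and $\|\HH\|\le1+2d/\sqrt r$ by Lemma \ref{paley}. Thus
\[
G\ge\frac{(1+d)^2}{(1+2d/\sqrt r)^2}.
\]
The right side tends to $(1+d)^2$ as $r\to\infty$. If $r=d$, all orders equal one and $G\ge d/9$.
\end{exa}

\begin{exa}\label{ex2}
Let $\chi(z)=(1-z)^d$ and $N=Kd$, with positive integers $K$ and $d$. By \eqref{tail}, as $d\to\infty$ the law $\nu$ tends in total variation to $(1-\rho)\rho^{t-1}$, where $\rho=K/(K+1)$. The limiting Hankel matrix has rank one and norm $1/(1+\rho)$. So $G\to(1+\rho)^2$, which tends to $4$ as $K\to\infty$. This is the discrete counterpart of the limit in \cite{Ke}.
\end{exa}

\begin{exa}\label{ex3}
Let $d\ge3$ be an integer and $N+1=d$. Take $d$ factors of order one, with $\ell_1=1$ and $\ell_j=d-\lfloor d/j\rfloor$ for $2\le j\le d$. A feasible vector has $Y_2+\dots+Y_d\le1$. Hence, for $1\le t\le d$,
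\[
c_{N+1-t}=1+\#\{j\ge2:\lfloor d/j\rfloor\ge t\}=\lfloor d/t\rfloor .
\]
The Hilbert matrix $(1/(j+k+1))$ has norm $\pi$, so $\|\HH\|\le\pi d$. Also $S\ge d(\ln d-1)$. Therefore $G\ge\pi^{-2}(\ln d-1)^2$.
\end{exa}

The next example needs a two-step version of Lemma \ref{paley}. It is of the same type as the sufficient part of Fefferman's condition, and we prove it directly.

\begin{lem}\label{two}
Let $u_j=\pm8^j$ and $d_j\ge0$ for $1\le j\le n$, and put $J=\{j:u_j>0\}$. Let $\nu'$ place mass $d_id_j$ at $u_i+u_j$ for each pair $i<j$ with $j\in J$. Then
\[
\|H(\nu')\|^2\le C\max_{1\le b\le n}\Big[\sum_id_i^2+\Big(\sum_{i\le b}d_i\Big)^2\Big]\sum_{j\in J,\,j\ge b}d_j^2 .
\]
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{exa}\label{ex4}
Take integers $q\ge1$ and $K\ge4^q$, and put $Q=2^qK$. Arrange the indices $1,\dots,n$ in consecutive groups $I_1,J_1,\dots,I_q,J_q$ as follows.
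\begin{itemize}
\item The group $I_a$ has $2^aQ$ indices $j$, with $d_j=1$ and $u_j=-8^j$.
\item The group $J_a$ has $K^2$ indices $j$, with $d_j=2^{-a}Q/K^2\le1$ and $u_j=8^j$.
\end{itemize}
Then $n\le(q+2)K^2$ and $d\le3\cdot4^qK=3Q^2/K$. Put $\ell_j=8^{n+1}-u_j$ and $N+1=2\cdot8^{n+1}$.

The feasible vectors are $0$, the $e_j$, and the $e_i+e_j$ with $i\le j$ and $u_j>0$. The slack of $e_i+e_j$ is $u_i+u_j$. For each $a$, the pairs in $I_a\times J_a$ have total weight $Q^2$, so $S\ge qQ^2$.

The feasible vectors of the forms $0$, $e_j$ and $2e_j$ have total weight at most $1+2d\le CQ^2/K$. To the others we apply Lemma \ref{two}. We have $\sum d_i^2\le d\le Q^2$, and for $b\in I_a\cup J_a$,
\[
\sum_{i\le b}d_i\le3\cdot2^aQ,\qquad \sum_{j\in J,\,j\ge b}d_j^2\le2\cdot4^{-a}Q^2/K^2 .
\]
Hence $\|\HH\|\le CQ^2/K$, and $G\ge q^2K^2/C$.
\end{exa}

\begin{exa}\label{ex5}
We construct $r=5m$ factors of integer orders for which the slack is almost uniform on $2^m$ powers of two. Denote the coordinates of $Y$ by $v_j,x_j,y_j,x_j',y_j'$, $j=1,\dots,m$. Put
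\[
z_0=2,\qquad z_j=2^{2^{j-1}}(x_j-y_j)+(x_j'-y_j').
\]
For an integer $M\ge2^{2^m}$, consider the linear system
\begin{equation}\label{sys}
\begin{gathered}
x_j+y_j=2Mv_j,\qquad x_j'+y_j'=2M(1-v_j),\\
(x_j-y_j)+(x_j'-y_j')=z_{j-1},\qquad j=1,\dots,m .
\end{gathered}
\end{equation}
In a solution from $\mathbb N^r$, each $v_j$ is $0$ or $1$. According to this value, one of the pairs $(x_j,y_j)$, $(x_j',y_j')$ is zero and the other is $(M+z_{j-1}/2,\,M-z_{j-1}/2)$. There are thus exactly $2^m$ solutions, and on them
\begin{equation}\label{sol}
z_m=2^{1+\sum_j2^{j-1}v_j},\qquad \prod_iY_i!=(1+o(1))(M!)^{2m}\quad(M\to\infty).
\end{equation}

We combine \eqref{sys} into one equation by the aggregation method of integer programming \cite{Br}. Call $A(Y)=a\cdot Y-W$ \emph{proper} if $W$ and all $a_i$ are positive integers. Let $A$ be proper, and let $E$ be an affine function with integer coefficients. At the points of $\mathbb N^r$ where $A\ne0$, the ratio $|E|/|A|$ is bounded, because $1+a\cdot Y\le(W+2)|A(Y)|$. So for a large integer $K$, the function $KA+E$ is proper and has the sign of $A$ at all these points.

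Start from the proper function
\[
\sum_j(x_j+y_j+2x_j'+2y_j'+2Mv_j)-4Mm,
\]
which vanishes on the solutions of \eqref{sys}. Add the equations of \eqref{sys} one at a time in this way. We obtain a proper $A(Y)=a\cdot Y-W$ whose zeros in $\mathbb N^r$ are exactly the solutions. Apply the step once more with $E=-z_m$, and define the lags and the horizon by
\[
\sum_i\ell_iY_i-(N+1)=KA(Y)-z_m(Y).
\]
Then $Y$ is feasible if and only if $a\cdot Y\le W$, and $t=z_m$ on the solutions.

Finally, put $d_i=D^{a_i}$ with an integer $D\to\infty$. On the finite feasible set, $w(Y)\sim D^{a\cdot Y}/\prod Y_i!$, so the probability concentrates on the solutions. Let first $D\to\infty$ and then $M\to\infty$. By \eqref{sol}, $\nu$ tends in total variation to the uniform law on $\{2,4,\dots,2^{2^m}\}$. By Lemma \ref{paley}, the supremum of $G$ over these models is at least $2^m/4$.
\end{exa}

The next theorem collects the bounds and the examples.

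\begin{thm}\label{summary}
Let each supremum be taken over all horizons and all operators \eqref{model} with positive orders that have the stated property.
\begin{enumerate}
\item Total order $d>0$: $\sup G=(1+d)^2$.
\item One factor: $\sup G=4$.
\item Total order at most $d$, with $\ell_1=1$ and $d_1\ge1$: $\sup G\sim\pi^{-2}\ln^2d$ as $d\to\infty$.
\item Integer orders with sum $d$: $d/9\le\sup G\le Cd$.
\item At most $r$ factors, orders at most $1$ and total order at most $d$, where $1\le d\le r$: $\sup G\asymp r\ln(1+d^2/r)$.
\item At most $r$ factors: $2^{\lfloor r/5\rfloor}/4\le\sup G\le C\,10^r$. The lower bound holds already for integer orders.
\end{enumerate}
\end{thm}
\begin{proof}
Only statement 5 needs further comment. The function $r\ln(1+d^2/r)$ increases in both variables and is at least $\ln2$ in this range. So the upper bound follows from Theorem \ref{main}.

For the lower bound, put $x=d^2/r\le r$ and fix a large constant $x_0$. If $x\le x_0$, Example \ref{ex1} gives $G\ge d^2/C\ge r\ln(1+x)/C$. If $x>x_0$, use Example \ref{ex4} with
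\[
q=\lfloor\tfrac18\log_2x\rfloor,\qquad K=\lfloor\sqrt{r/(q+2)}\rfloor .
\]
Then $4^q\le x^{1/4}\le r^{1/4}\le K$. There are at most $r$ factors, their total order is at most $3x^{1/4}\sqrt r\le d$, and $G\ge qr/C$.
\end{proof}

\section{The gain in classes $\D_\varepsilon$ and $\D_{1\delta}$}

Consider the classes $\D_\varepsilon^4$ and $\D_{1\delta}^2$ of \cite{LM}, centred at uncorrelated increments with a positive definite covariance matrix $P$:
\begin{align*}
\D_\varepsilon&=\{g=(1-\varepsilon)P+\varepsilon W:\ W(\lambda)\ge0,\ \langle W\rangle=P\},\\
\D_{1\delta}&=\{g:\ \langle|g_{kk}-P_{kk}|\rangle\le\delta_k,\ k=1,\dots,T\}.
\end{align*}
Here $0<\varepsilon\le1$ and $\delta_k>0$. Put $(\alpha,\gamma)=((1-\varepsilon)P_{pp},\varepsilon P_{pp})$ for the first class and $(\alpha,\gamma)=(P_{pp},\delta_p)$ for the second. Let $S_2=\sum_{k\le N}c_k^2$.

In both classes $\langle|g_{pp}-\alpha|\rangle\le\gamma$, and $g_{pp}-\alpha$ can be any nonnegative function with mean $\gamma$. As in the proof of Lemma \ref{game}, the worst-case error of the classical forecast is $\alpha S_2+\gamma S^2$. The minimax forecast for $\D_0$ has error at most $(\alpha+\gamma)\|\HH\|^2$.

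Both classes also contain a sum of two independent Gaussian sequences: a white noise whose $p$th component has variance $\alpha$, and a moving average as in the proof of Lemma \ref{game} whose $p$th component has variance $\gamma$. For this sum, the innovations at times $0,\dots,N$ contribute $\alpha S_2+\gamma\|\HH\|^2$ to the error of every forecast. Since $S^2=G\|\HH\|^2$ and $G\ge1$, we arrive at the following theorem.

\begin{thm}
In each of these classes $\D_\varepsilon$ and $\D_{1\delta}$, the gain lies between $\gamma G/(\alpha+\gamma)$ and $G$. In particular, the upper bounds of Theorem \ref{summary} hold in them without change.
\end{thm}

\begin{rem}
A short memory part in the nominal model changes the upper bounds for $\D_0$ only by a fixed factor. Let $T=1$, and let the nominal increments be $\varphi(B)$ applied to a white noise, where $\varphi$ and $1/\varphi$ have absolutely summable Taylor coefficients. The optimal linear forecast for this model has the error filter $[\varphi/\chi]_N/\varphi$, where $[\,\cdot\,]_N$ is the Taylor polynomial of degree $N$. The modulus of this filter is at most $S\|1/\varphi\|_\infty\sum|\varphi_k|$. So the worst-case error of this forecast is at most $\|1/\varphi\|_\infty^2(\sum|\varphi_k|)^2\,G\,\Delta(\D_0)$.
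\end{rem}

\section{Conclusions}

For a single value of a sequence with GM increments of positive orders, the advantage of minimax forecasting in the classes considered is bounded independently of the horizon, the period and the lags. We found the exact bounds for a given total order and for one factor, and the asymptotically exact bound when the ordinary difference is present. For integer orders and for fractional orders at most one, the bounds are sharp up to absolute constants.

The dependence on the number of factors alone is exponential, and its exact base remains open. The examples with many factors use lags comparable to the horizon, so particular seasonal models may have a much smaller gain. We have not treated negative orders, general functionals, or the band classes $\D_V^U$ of \cite{LM}.

\appendix
\section{Proofs}

\emph{Proof of Lemma \ref{game}}

By \eqref{repr}, the error of the classical forecast is $\langle|\sum_{k\le N}c_ke^{-ik\lambda}|^2g_{pp}\rangle$. This is at most $\sigma^2S^2$. The bound is approached when $g$ concentrates near $\lambda=0$.

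The Carath\'eodory--Fej\'er theorem (see \cite{Pe}) provides a rational function $\psi(z)=\sum\psi_kz^k$, analytic in the closed disc, such that $\psi_k=c_k$ for $k\le N$ and $\|\psi\|_\infty=\|\HH\|$. The forecast $\widehat\xi^{\,\rm cl}-\sum_{k>N}\psi_k\eta_p(N-k)$ differs from $\xi_p(N)$ by $\psi(B)\eta_p(N)$. Its mean square error is at most $\|\HH\|^2\langle g_{pp}\rangle\le\sigma^2\|\HH\|^2$.

Conversely, choose $P\in\mathcal K$ with $P_{pp}=\sigma^2$ and a unit vector $x$ with $\|\HH x\|=\|\HH\|$. Let $\vec\varepsilon(m)$ be independent centred Gaussian vectors with covariance $P$, and put $\vec\eta(m)=\sum_{j=0}^Nx_j\vec\varepsilon(m-j)$. Define $\vec\xi$ by the difference equation with $\vec\xi(-1)=\dots=\vec\xi(-\deg\chi^+)=0$. The observations are then functions of $\vec\varepsilon(m)$, $m<0$. By \eqref{repr}, $\xi_p(N)$ is the sum of such a function and $\sum_{m=0}^N(\HH x)_m\varepsilon_p(m)$. By independence, every forecast has error at least $\sigma^2\|\HH\|^2$. $\square$

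\bigskip
\noindent\emph{Proof of Theorem \ref{main}}

In case (a), split the $i$th factor into $\lceil d_i\rceil$ equal factors. The new orders lie in $[1/2,1]$, and the new number of factors satisfies $r\le2d$. So in both cases we may assume that all $d_i\le1$. If $d<10\sqrt r$, both claims follow from Theorem \ref{total}. Assume that $d\ge10\sqrt r$, which implies $r\ge100$.

Number the factors so that the lags are nondecreasing. Splitting one factor into two if necessary, we arrange that the first few factors have total order exactly $1$. We call these factors \emph{short} and the others \emph{long}. Let $n\in\{r,r+1\}$ be the number of factors, and put $L=N+1$.

\medskip
\textbf{Step 1: reduction to large lags.} Let $S(x)=\sum_{k\le x}c_k$ for real $x$. Define $S'(x)$ and $S''(x)$ in the same way for the products of the short and of the long factors, and let $c_k''$ be the coefficients for the long factors.

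For $0<a\le1$ and $y\ge0$, log-convexity of $\Gamma$ gives
\[
y^a\le\Gamma(y+1+a)/\Gamma(y+1)\le(y+1)^a .
\]
The partial sum function of one factor with lag $\ell$ and order $a$ equals $w_{a+1}(\lfloor x/\ell\rfloor)$ for $x\ge0$. It therefore lies between $U(x-\ell)$ and $U(x+\ell)$, where $U(x)=(x_+/\ell)^a/\Gamma(1+a)$. Inequalities between distribution functions are preserved under convolution. The short orders add up to $1$, so the beta integral gives
\[
\kappa(x-\Sigma)_+\le S'(x)\le\kappa(x+\Sigma)_+ .
\]
Here $\Sigma$ is the sum of the short lags, and $\kappa$ is the product of $\ell_i^{-d_i}$ over the short factors.

We have $S(x)=\sum_kc_k''S'(x-k)$. Thus, for $u>0$,
\[
S(N)-S(N-u)\le\kappa(u+2\Sigma)S''(N),\qquad S(N)\ge\kappa(L/d-1-\Sigma)S''(N).
\]
The second inequality uses Lemma \ref{mean} for the long factors, whose total order is $d-1$.

Suppose that all short lags are at most $L/n^4$. Then $1\le\Sigma\le L/n^3$, and the choice $u=L/n^3$ gives $\PP(t\le u)\le3/(n^2-2)\le1/2$. By \eqref{scale}, $1/2\le Ch\ln n$. Hence $G\le C\ln^2n$, which suffices. From now on we may assume that \emph{every long lag exceeds $L/n^4$}.

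\medskip
\textbf{Step 2: the event $\Omega$ and the blocks.} Put $R=L-\sum_{l\ \rm long}\ell_lY_l$. Conditionally on the long coordinates, $t\le R$, and the mean of $t$ is at least $R/2$ by Lemma \ref{mean}. Hence $\PP(R\le4t)\ge1/3$. By \eqref{scale}, the event
\[
\Omega=\{R\le4t,\ t\le L/n^9\}
\]
has probability at least $1/3-Ch\ln n$. On $\Omega$ the slack is less than every long lag, and some long coordinate is nonzero. Let $j=j(Y)$ be the least and $i=i(Y)$ the greatest long index with a nonzero coordinate.

Divide the long indices into consecutive blocks $J_0,\dots,J_q$ whose total orders $\Lambda_a$ satisfy
\[
2^a\sqrt n\le\Lambda_a\le2^a\sqrt n+1,
\]
the lower bound being waived for the last block. Then $2^q\le2d/\sqrt n$.

\medskip
\textbf{Step 3: five cases.} We cover $\Omega$ by five kinds of events. Since all orders are at most $1$, decreasing a coordinate does not decrease the weight. Raising the $l$th coordinate from $0$ to $1$ multiplies the weight by $d_l$.

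\smallskip
(i) \emph{$j\in J_0\cup J_1$.} We claim that $\PP(Y_l\ge1,\,t\le\ell_l)\le Chd_l$ for every $l$. If $d_l\ge1/2$, use the map $Y\mapsto Y-e_l$. It moves the slack into $(\ell_l,2\ell_l]$, and \eqref{scale} applies.

If $d_l<1/2$, set the $l$th coordinate to zero. For $y\ge1$ we have $w_{d_l}(y)\le2d_lw_{1/2}(y)\le2d_ly^{-1/2}$. So the probability is at most
\[
\sum_{y\ge1}w_{d_l}(y)\,\nu\big((y\ell_l,(y+1)\ell_l]\big)\le2d_l\sum_{b\ge0}2^{-b/2}\nu\big((2^b\ell_l,2^{b+1}\ell_l]\big)\le Chd_l .
\]
Hence event (i) has probability at most $Ch(\Lambda_0+\Lambda_1)\le Ch\sqrt n$.

\smallskip
(ii) \emph{$j\notin J_0\cup J_1$ and $Y_j\ge2$.} For $l\in J_0$, the vector $Y-e_j+e_l$ is feasible and has weight at least $d_lw(Y)$. It determines the pair $(Y,l)$, because $l$ and $j$ are the two least long indices in its support. Hence event (ii) has probability at most $1/\Lambda_0\le1/10$.

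\smallskip
In the remaining cases $Y_j=1$ and $j\in J_a$ for some $a\ge2$. Fix $a$. Let $\beta$ be the greatest and $\beta-u$ the least lag in $J_{a-1}$.

\smallskip
(iii) \emph{$t+\ell_j-\beta\le u$.} This requires $u>0$. Let $Z$ be the set of feasible vectors that vanish on $J_0\cup\dots\cup J_{a-1}$ and have slack in $(\beta,\beta+u]$. Then $Y-e_j\in Z$ and $w(Y)=d_jw(Y-e_j)$. So the event has probability at most $\Lambda_a\PP(Z)$.

For $l\in J_{a-2}$ we have $\beta-\ell_l\ge u$. The sets $Z+e_l$ are disjoint and consist of feasible vectors with slack in $(\beta-\ell_l,\beta-\ell_l+u]$. Their probabilities are $d_l\PP(Z)$. Lemma \ref{win} and the Cauchy--Schwarz inequality give
\[
2h^2\ge\PP(Z)^2\sum_{l\in J_{a-2}}d_l^2\ge\PP(Z)^2\Lambda_{a-2}^2/|J_{a-2}| .
\]
Since $\Lambda_a\le5\Lambda_{a-2}$, event (iii) has probability at most $Ch|J_{a-2}|^{1/2}$.

\smallskip
(iv) \emph{$t+\ell_j-\beta>u$ and $t\le\ell_i-\beta$.} Fix the value of $i$ and put $v=\ell_i-\beta$. Then $u<2v$. For $l\in J_{a-1}$, the vector $Y-e_i+e_l$ has weight at least $d_lw(Y)$ and slack $t+v+\beta-\ell_l\in(v,4v]$. It determines $(Y,l)$, because $l$ is the only index from $J_{a-1}$ in its support. By \eqref{scale}, each value of $i$ contributes at most $Ch/\Lambda_{a-1}$. There are at most $n$ values, so event (iv) has probability at most $Ch2^{-a}\sqrt n$.

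\smallskip
(v) \emph{$t>\ell_i-\beta$.} All long lags occurring in $Y$ lie in $[\beta,\beta+t)$. Let $m$ be the sum of the long coordinates. By Step 1, $m<n^4$. Since $t\le R\le4t$,
\[
t\le L-m\beta\le(m+4)t\le2n^4t\le2L/n^5<\beta .
\]
So $L-m\beta$ is the remainder $\rho$ of $L$ modulo $\beta$, which does not depend on $Y$. Thus $\rho/(2n^4)\le t\le\rho$. By \eqref{scale}, event (v) has probability at most $Ch\ln n$.

\medskip
\textbf{Step 4: summation.} We add these estimates over $a$ and use $(q+1)\ln n\le C\sqrt n$. This gives
\[
\frac13-\frac1{10}\le Ch\Big(\sqrt n+\sum_{a=0}^q|J_a|^{1/2}\Big).
\]
In case (b), the sum is at most $\sqrt{(q+1)n}$, and $q+1\le C\ln(1+d^2/r)$. In case (a), all long orders except at most one are at least $1/2$. Hence $|J_a|\le2\Lambda_a+1$, and the sum is at most $C(2^q\sqrt n)^{1/2}\le C\sqrt d$. Since $G=h^{-2}$, both claims follow. $\square$

\bigskip
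\noindent\emph{Proof of Lemma \ref{two}}

It suffices to bound $\|H^-x\|$ for $x\ge0$, where $H^-$ keeps the entries $(m,k)$ of $H(\nu')$ with $k\le m$. If $m+k+1=u_i+u_j$ for such an entry, then $3\cdot8^{j-1}\le m<9\cdot8^{j-1}$ and $k<8^j$. In particular, the row determines $j$.

Extend $x$ by zero to $\mathbb Z$ and put $(\tau_ix)(k)=x(k+u_i)$. Let $x_1$ be the restriction of $x$ to $[0,8)$, and let $x_b$ be its restriction to $[8^{b-1},8^b)$ for $b\ge2$. Then
\[
\|H^-x\|^2\le\sum_{j\in J}d_j^2\|y_j\|^2,\qquad y_j=\sum_{i<j}\sum_{b\le j}d_i\tau_ix_b .
\]
Put $A=(\sum d_i^2)^{1/2}$ and $A_b=\sum_{i\le b}d_i$. We split $y_j$ into three parts.
\begin{itemize}
\item Terms with $b<i$. For fixed $i$ they are supported in $-u_i+[0,8^{i-1})$. These sets are disjoint, so this part has norm at most $A\|x\|$.
\item Terms with $b\in\{i,i+1\}$. By the triangle and Cauchy--Schwarz inequalities, this part has norm at most $2A\|x\|$.
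\item Terms with $b\ge i+2$. For fixed $b$ they are supported in $[7\cdot8^{b-2},65\cdot8^{b-2})$. No point lies in three of these intervals, so the squared norm of this part is at most $2\sum_{b\le j}A_b^2\|x_b\|^2$.
\end{itemize}
Therefore $\|y_j\|^2\le18A^2\|x\|^2+4\sum_{b\le j}A_b^2\|x_b\|^2$. Multiplying by $d_j^2$, summing over $j\in J$ and changing the order of summation proves the lemma. $\square$

\begin{thebibliography}{99}

\bibitem{BJ} G. E. P. Box and G. M. Jenkins, \emph{Time Series Analysis: Forecasting and Control}, Holden-Day, 1970.

\bibitem{Br} G. H. Bradley, Transformation of integer programs to knapsack problems, \emph{Discrete Math.} 1 (1971), 29--45.

\bibitem{Do} J.-P. Doignon, Convexity in cristallographical lattices, \emph{J. Geom.} 3 (1973), 71--85.

\bibitem{Ev} S. P. Eveson, Norms of iterates of Volterra operators on $L^2$, \emph{J. Operator Theory} 50 (2003), 369--386.

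\bibitem{Gl} E. G. Gladyshev, Periodically correlated random sequences, \emph{Soviet Math. Dokl.} 2 (1961), 385--388.

\bibitem{Gr} U. Grenander, A prediction problem in game theory, \emph{Ark. Mat.} 3 (1957), 371--379.

\bibitem{HT} R. R. Hall and G. Tenenbaum, \emph{Divisors}, Cambridge University Press, 1988.

\bibitem{KP} S. A. Kassam and H. V. Poor, Robust techniques for signal processing: a survey, \emph{Proc. IEEE} 73 (1985), 433--481.

\bibitem{Ke} D. Kershaw, Operator norms of powers of the Volterra operator, \emph{J. Integral Equations Appl.} 11 (1999), 351--362.

\bibitem{La} E. Landau, Absch\"atzung der Koeffizientensumme einer Potenzreihe, \emph{Arch. Math. Phys.} (3) 21 (1913), 42--50, 250--255.

\bibitem{LM} M. Luz and M. Moklyachuk, Minimax-robust forecasting of sequences with periodically stationary long memory multiple seasonal increments, arXiv:2007.11581 (2020).

\bibitem{LM2} M. Luz and M. Moklyachuk, Robust forecasting of sequences with periodically stationary long memory multiplicative seasonal increments observed with noise and cointegrated sequences, \emph{Stat. Optim. Inf. Comput.} 10 (2022), 295--338; arXiv:2511.04905.

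\bibitem{M} M. Moklyachuk, Minimax-robust estimation problems for stationary stochastic sequences, \emph{Stat. Optim. Inf. Comput.} 3 (2015), 348--419; arXiv:2406.17917.

\bibitem{Pa} R. E. A. C. Paley, On the lacunary coefficients of power series, \emph{Ann. of Math.} 34 (1933), 615--616.

\bibitem{Pe} V. V. Peller, \emph{Hankel Operators and Their Applications}, Springer, 2003.

\bibitem{PH} S. Porter-Hudak, An application of the seasonal fractionally differenced model to the monetary aggregates, \emph{J. Amer. Statist. Assoc.} 85 (1990), 338--344.

\bibitem{SS} W. T. Sledd and D. A. Stegenga, An $H^1$ multiplier theorem, \emph{Ark. Mat.} 19 (1981), 265--270.

\bibitem{Te} M. Technau, Shapiro's problem on polynomials with large partial sums of coefficients, arXiv:2603.24405 (2026).

\end{thebibliography}

\end{document}
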